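\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\fr}{frac}

\title{The Integrality Gap under Budget and Coverage Constraints:\\ A Proof by Sorting and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Cerulli (2026) shows that when treatment is allocated under a budget and a minimum coverage requirement, allowing fractional assignments raises total welfare by at most $2V_{\max}$, where $V_{\max}$ bounds the absolute individual gains. The discrete and relaxed problems are therefore asymptotically equivalent per capita. We give a short, self-contained proof. The units are sorted by gain, the cumulative assignments are rounded down after a common shift, and the cheapest shift is kept. The argument uses no extreme points, linear algebra, duality or case distinctions, and it applies to every feasible fractional allocation. An example shows that the constant $2$ cannot be lowered.
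\end{abstract}

\section{Introduction}

Public programs are commonly told both how much they may spend and how many people they must serve. Think of a health authority that offers home care. Patients differ in what they gain and in what they cost, and the authority must enroll a prescribed number of them within a fixed budget. Choosing the best list of patients is a knapsack problem with a cardinality constraint. If patients could be enrolled fractionally, it would be a linear program (LP).

\bigskip
\noindent
The central result of \citet[Lemma 4 and Theorem 3]{Cerulli2026} is that the optimal values of these two problems differ by at most $2V_{\max}$, whatever the number of units. This is what justifies the use of the LP as a benchmark for the allocation rules in that paper. The difficulty is that the constraints pull in opposite directions: rounding down may violate coverage, and rounding up may violate the budget. The usual remedy is to prove first that some LP optimum is almost integral, and then to examine its fractional coordinates case by case.

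\bigskip
\noindent
We show that both steps can be dropped. One formula writes any feasible fractional allocation as an average of binary ones. When the units are sorted by gain, \emph{every} one of these meets the coverage requirement and has nearly the same welfare. The cheapest costs no more than the average, so it also meets the budget.

\bigskip
\noindent
Section 2 discusses earlier work, Section 3 states the problem, Section 4 contains the proof, and Section 5 concludes. Appendix 1 gives a numerical example. Appendix 2, on which nothing else depends, treats the population threshold rule of the same paper.

\section{Related Literature}

The allocation problem comes from the literature on statistical treatment rules \citep{Manski2004,KT2018}. \citet{BD2012} study a budget constraint, and \citet{Cerulli2026} adds minimum coverage. His proof of the gap bound takes an optimal extreme point and shows that it has at most two fractional coordinates. It then asserts, without further argument, that these can be rounded feasibly.

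\bigskip
\noindent
That step can be supplied by a standard argument. \citet{CKPP2000} round a basic LP solution of the cardinality-constrained knapsack problem at the loss of one item's profit. \citet{GZ2010} use low-dimensional faces of matroid polytopes in the same way, and \citet{RG1996} give a Lagrangian counterpart for spanning trees. The basic-solution argument is the simplest earlier proof known to us, and Remark \ref{rem:compare} compares it with ours.

\bigskip
\noindent
Our tools come from a different literature. The rounding formula is the \textit{systematic sampling} of \citet{Madow1949}. Controlling one linear quantity by sorting, and another by choosing a cheapest rounding, is the idea of \citet{ST1993}, who implement it through bipartite matchings. \citet{BCKM2013} obtain a utility guarantee for random assignments by nearly preserving the count in each upper level set, using a generalized Birkhoff--von Neumann theorem. Closest to our welfare estimate is Lemma 4 of \citet{ABS2026}. They combine systematic rounding with a level-set decomposition for committees of fixed size, with nonnegative utilities and no costs.

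\bigskip
\noindent
We claim no novelty for these devices. Our contribution is to observe that together they prove the budget-and-coverage theorem, for gains of either sign, without any polyhedral theory. No result from the works above is used in the proof.

\section{The constrained welfare maximization problem}

There are $n$ units. Treating unit $i$ yields a gain $v_i\in\mathbb R$, typically an estimated conditional average treatment effect, and costs $w_i$. The budget is $W_n$, and at least $K_n$ units must be treated, where $K_n$ is an integer. In \citet{Cerulli2026}, $W_n=nC$ and $K_n=\lceil n\rho\rceil$ for a per-capita budget $C$ and a coverage share $\rho$.

\bigskip
\noindent
An allocation $z\in[0,1]^n$ is \textit{feasible} if
\[
\sum_{i=1}^n w_iz_i\le W_n
\qquad\text{and}\qquad
\sum_{i=1}^n z_i\ge K_n.
\]
Let $\OPT^{\LP}_n$ be the maximum of the welfare $\sum_i v_iz_i$ over feasible allocations, and let $\OPT^{01}_n$ be its maximum over feasible allocations in $\{0,1\}^n$. The per-capita values are $\bar V^{\LP}_n=\OPT^{\LP}_n/n$ and $\bar V^{01}_n=\OPT^{01}_n/n$.

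\bigskip
\noindent
For these quantities to be defined, we assume that a feasible fractional allocation exists. Lemma \ref{lem:round} shows that a binary one then exists too. Finally, put
\[
V_+=\max\{0,v_1,\dots,v_n\},
\qquad
V_-=\max\{0,-v_1,\dots,-v_n\}.
\]

\section{Linear programming relaxation}

\subsection{Rounding a fractional allocation}

The following lemma contains the whole argument. We write $\fr(x)=x-\lfloor x\rfloor\in[0,1)$, and call a possibly empty set of consecutive indices a \textit{block}.

\begin{lemma}[Rounding]
\label{lem:round}
For every feasible $z\in[0,1]^n$ there is a feasible $\pi\in\{0,1\}^n$ with
\[
\sum_{i=1}^n v_i(z_i-\pi_i)\le V_++V_-.
\]
\end{lemma}

\begin{proof}
Label the units so that $v_1\ge\dots\ge v_n$. Let $s_0=0$ and $s_i=z_1+\dots+z_i$. For a shift $u\in[0,1)$, define the integers
\begin{equation}
\label{eq:round}
\pi_i=\pi_i(u)=\lfloor s_i+u\rfloor-\lfloor s_{i-1}+u\rfloor .
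\end{equation}
On any block $B=\{j+1,\dots,k\}$ the rounding errors telescope:
\begin{equation}
\label{eq:block}
\sum_{i\in B}(z_i-\pi_i)=\fr(s_k+u)-\fr(s_j+u)\in(-1,1).
\end{equation}
Taking $B=\{i\}$ gives $-1<\pi_i<2$, so $\pi\in\{0,1\}^n$.

\medskip
\noindent
\textit{Coverage, for every $u$.} Taking $B=\{1,\dots,n\}$ gives $\sum_i\pi_i>K_n-1$, hence $\sum_i\pi_i\ge K_n$.

\medskip
\noindent
\textit{Welfare, for every $u$.} Since $v_i=\int_0^{V_+}\mathbf 1\{v_i>t\}\,dt-\int_0^{V_-}\mathbf 1\{v_i<-t\}\,dt$,
\[
\sum_{i} v_i(z_i-\pi_i)
=\int_0^{V_+}\!\!\sum_{i:\,v_i>t}(z_i-\pi_i)\,dt
-\int_0^{V_-}\!\!\sum_{i:\,v_i<-t}(z_i-\pi_i)\,dt .
\]
The units are sorted, so both inner sums run over blocks. By \eqref{eq:block}, the right-hand side is at most $V_++V_-$.

\medskip
\noindent
\textit{Budget, for some $u$.} For real $s$ we have $\int_0^1\lfloor s+u\rfloor\,du=\lfloor s\rfloor+\fr(s)=s$. Thus $\int_0^1\pi_i(u)\,du=z_i$, and the cost $\sum_i w_i\pi_i(u)$ has average $\sum_i w_iz_i\le W_n$. Choose a shift $u$ whose cost is at most this average.
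\end{proof}

\subsection{Constant integrality gap and asymptotic equivalence}

We now obtain Lemma 4 and Theorem 3 of \citet{Cerulli2026}. The bounds $0<w_{\min}\le w_i\le w_{\max}$ assumed there are not needed.

\begin{theorem}[Integrality gap and asymptotic equivalence]
\label{thm:main}
If $|v_i|\le V_{\max}$ for all $i$, then for every $n$
\[
0\le \OPT^{\LP}_n-\OPT^{01}_n\le V_++V_-\le 2V_{\max}.
\]
Consequently,
\[
0\le \bar V^{\LP}_n-\bar V^{01}_n\le \frac{2V_{\max}}{n}\longrightarrow 0 .
\]
\end{theorem}

\begin{proof}
The gap is nonnegative because $\{0,1\}^n\subset[0,1]^n$. By Lemma \ref{lem:round}, every feasible $z$ satisfies $\sum_i v_iz_i\le\OPT^{01}_n+V_++V_-$. Maximize over $z$, use $V_\pm\le V_{\max}$, and divide by $n$.
\end{proof}

\noindent
The argument is deterministic. If the gains and costs are random and the hypotheses hold almost surely, then so does the conclusion.

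\begin{remark}[Comparison with the extreme point proof]
\label{rem:compare}
Written out in full, the earlier argument has four steps.
\begin{enumerate}
\item The LP optimum is attained at an extreme point.
\item An extreme point has $n$ linearly independent tight constraints, and hence at most two fractional coordinates.
\item If there are two, the coverage constraint must be tight, so they sum to one. The cheaper of the two units is then treated.
\item If there is one, it is rounded down, and coverage survives because $K_n$ is an integer.
\end{enumerate}
This route gives the same constant. It rests, however, on two structural theorems about polyhedra, followed by a case analysis, and it rounds only extreme points. Lemma \ref{lem:round} replaces all four steps with one telescoping sum and one average. It also applies as it stands to any feasible $z$, such as the output of an LP solver stopped early, in which every coordinate may be fractional.
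\end{remark}

\begin{remark}[The constant is sharp]
Let $1\le K_n<n$, $a,b\ge0$ and $0<\varepsilon<1$. Give unit $1$ gain $a$ and cost $2$, give every other unit gain $-b$ and cost $1$, and set $W_n=K_n+1-\varepsilon$. A feasible binary allocation treats exactly $K_n$ units and omits unit $1$, so $\OPT^{01}_n=-K_nb$. Moving mass $1-\varepsilon$ from a treated unit to unit $1$ preserves feasibility and adds $(1-\varepsilon)(a+b)$ to welfare. The gap is thus at least $(1-\varepsilon)(V_++V_-)$. Taking $a=b=V_{\max}>0$ shows that the factor $2$ cannot be reduced.
\end{remark}

\section{Conclusion}

The constant integrality gap can be proved without knowing anything about the shape of LP optima. Once the units are sorted by gain, systematic rounding expresses every feasible fractional allocation as a lottery over binary allocations, each of which satisfies coverage and loses at most $2V_{\max}$ in welfare. The cheapest outcome of that lottery respects the budget.

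\section*{Appendix 1. A numerical illustration of the rounding}

Take five units with $v=(6,4,1,-1,-2)$ and $w=(8,5,3,2,1)$, and let $W_n=11$ and $K_n=3$. The allocation $z=(0.5,\,0.75,\,0.5,\,0.5,\,0.75)$ is feasible, with cost $11$ and welfare $4.5$. Its cumulative sums are $0.5$, $1.25$, $1.75$, $2.25$ and $3$. Formula \eqref{eq:round} produces four binary allocations.

\begin{center}
\begin{tabular}{lccc}
\toprule
Shift $u$ & Treated units & Cost & Welfare\\
\midrule
$[0,\,0.25)$   & $\{2,4,5\}$ & 8  & 1\\
$[0.25,\,0.5)$ & $\{2,3,5\}$ & 9  & 3\\
$[0.5,\,0.75)$ & $\{1,3,5\}$ & 12 & 5\\
$[0.75,\,1)$   & $\{1,2,4\}$ & 15 & 9\\
\midrule
Average & & 11 & 4.5\\
\bottomrule
\end{tabular}
\end{center}

\noindent
Each treats three units and has welfare within $V_++V_-=8$ of $4.5$. The first two also satisfy the budget.

\section*{Appendix 2. The population threshold rule}

Theorem 1 of \citet{Cerulli2026} concerns the population problem of maximizing $\mathbb E[\pi\tau]$ subject to $\mathbb E[\pi c]\le C$ and $\mathbb E[\pi]\ge\rho$. Here the binary policy $\pi$, the gain $\tau$ and the cost $c$ are measurable functions of the covariates $X$. The theorem states that if some policy satisfies both constraints strictly, then a rule
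\[
\pi_{\lambda,\nu}=\mathbf 1\{\tau-\lambda c+\nu\ge0\},\qquad \lambda,\nu\ge0,
\]
is optimal, with strong duality and complementary slackness.

\bigskip
\noindent
This statement fails without a condition on ties. Let $X$ be uniform on $[0,1]$, $\tau\equiv c\equiv1$, $C=1/2$ and $\rho=1/4$. The policy $\mathbf 1\{X\le1/3\}$ is strictly feasible. Each $\pi_{\lambda,\nu}$, however, treats everyone or no one, and is infeasible.

\bigskip
\noindent
Once ties are excluded, the statement is a form of the generalized Neyman--Pearson lemma \citep{DW1951}, and a standard direct argument proves it. Define the dual function
\[
g(\lambda,\nu)=\mathbb E\big[\max\{\tau-\lambda c+\nu,\,0\}\big]+\lambda C-\nu\rho .
\]

\begin{proposition}[Threshold rule without ties]
Suppose that $\tau$ and $c$ are integrable and that a strictly feasible policy exists. Then $g$ has a minimizer $(\lambda^*,\nu^*)$ on $\mathbb R_+^2$. If $P(\tau-\lambda^*c+\nu^*=0)=0$, then $\pi^*=\pi_{\lambda^*,\nu^*}$ is feasible and optimal, satisfies complementary slackness, and has welfare $g(\lambda^*,\nu^*)$.
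\end{proposition}

\begin{proof}
For every policy $\pi$,
\begin{equation}
\label{eq:weak}
g(\lambda,\nu)\ge \mathbb E[\pi\tau]+\lambda\big(C-\mathbb E[\pi c]\big)+\nu\big(\mathbb E[\pi]-\rho\big),
\end{equation}
with equality for $\pi=\pi_{\lambda,\nu}$. Inserting a strictly feasible policy shows that the continuous function $g$ tends to infinity as $\lambda+\nu\to\infty$ in $\mathbb R_+^2$. Hence it has a minimizer.

In the absence of ties, dominated convergence shows that the partial derivatives of $g$ at the minimizer are $C-\mathbb E[\pi^*c]$ and $\mathbb E[\pi^*]-\rho$. By minimality, each is nonnegative, and each vanishes if its multiplier is positive. This is feasibility and complementary slackness. Then \eqref{eq:weak} gives $\mathbb E[\pi^*\tau]=g(\lambda^*,\nu^*)\ge\mathbb E[\pi\tau]$ for every feasible $\pi$.
\end{proof}

\end{document}
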